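\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{prob}{Problem}

\title{Long-Run Mean-Variance Portfolio Selection with Random Coefficients: Ergodicity Breaking in the Stochastic Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Riccati equation of a multi-account mean-variance model over long horizons. The interest rate is zero, and the market coefficients are bounded smooth functions of a strongly mean-reverting diffusion factor. Although the factor mixes exponentially fast, the exponential growth rate of the efficient frontier can depend on its initial value. For a single factor, let $\rho$ be its correlation with the assets of an account. With no restriction on the size of $\rho$, we prove that the rate of the account exists and is locally constant outside a compact subset of $\{|\rho|=1/\sqrt2\}$, and we identify it by a shooting equation. For diagonal risk aversion, the optimal feedback gain converges outside this set, and it grows like the square of the horizon at a simple crossing where the rate jumps. The rate is independent of the initial value for every market price of risk if and only if $|\rho|^2-\frac12$ does not change sign. With any number of factors, $1/\sqrt2$ is the largest upper bound on the correlation that guarantees a single rate. When accounts are kept separate, ergodicity can break even in a complete market.
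\end{abstract}

\section{Introduction}\label{sec:intro}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F$, and let $\bar W$ consist of its first $\ell$ components. The market is driven by an $\R^\ell$-valued factor
\begin{equation}\label{factor}
\dd Y(t)=b(Y(t))\dd t+\dd\bar W(t),\qquad Y(0)=y,
\end{equation}
for instance an Ornstein--Uhlenbeck process. An investor runs $n$ accounts at zero interest, and account $i$ trades its own menu of $k_i$ assets. After the volatilities are normalized, its wealth satisfies
\begin{equation}\label{wealth}
\dd X_i(t)=\big\langle u_i(t),\,\theta_i(Y(t))\dd t+E_i(Y(t))\dd W(t)\big\rangle,\qquad X_i(0)=x_i .
\end{equation}
Here $\theta_i\in\R^{k_i}$ is the market price of risk, and $E_i\in\R^{k_i\times d}$ has orthonormal rows. The first $\ell$ columns of $E_i$ form the matrix $\rho_i$ of correlations between these assets and the factor. The control $u=(u_1,\dots,u_n)$ ranges over the set $\mathcal U[0,T]$ of square integrable $\mathbb F$-progressive processes.

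For a weight vector $\upsilon\in\R^n\setminus\{0\}$ and a positive definite risk aversion matrix $\Sigma$, the mean-variance (MV) value is
\begin{equation}\label{MV}
\mathcal J_T(x,y):=\sup_{u\in\mathcal U[0,T]}\Big\{\E\langle\upsilon,X(T)\rangle-\E\big\langle\Sigma(X(T)-\E X(T)),X(T)-\E X(T)\big\rangle\Big\}.
\end{equation}
This is a stochastic linear-quadratic (SLQ) problem with a terminal mean-field cost. Its stochastic Riccati equation (SRE) has terminal value $\Sigma$, and the solution at time zero is the matrix $P_T(y)$ given by
\begin{equation}\label{PT}
\langle P_T(y)x,x\rangle=\inf_{u\in\mathcal U[0,T]}\E\langle\Sigma X(T),X(T)\rangle .
\end{equation}

\begin{prob}\label{P1}
Find the limit of $-\frac1T\log P_T(y)$ and the exponential growth rate of $\mathcal J_T(x,y)$ as $T\to\infty$. Decide when these quantities are independent of $y$.
\end{prob}

The criterion \eqref{MV} comes from Shao, Xu and Zhang \cite{SXZ}, who work with one Brownian motion, one stock per account and non-Markovian coefficients. We use a factor in order to speak of a long run, and several Brownian motions in order to allow partial correlation. A central tool of \cite{SXZ} is the uniform positivity of the Riccati solution, and the lower bound proved there decays exponentially with the horizon. For the MV model, Problem \ref{P1} asks for the true exponents. They measure how fast the best attainable Sharpe ratios improve with time.

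On a fixed horizon the theory is well developed. Bismut \cite{Bis} introduced the SRE with random coefficients. Kohlmann and Tang \cite{KT02} solved the scalar equation, and the matrix equation was treated by Tang \cite{Tang} and by Kohlmann and Tang \cite{KT03}. Zhou and Li \cite{ZL}, Lim and Zhou \cite{LZ} and Lim \cite{Lim} applied SLQ theory to MV selection. Huang, Shao and Zhang \cite{HSZ} recently studied a constrained MV problem with a reflected factor.

Long horizons have been studied mainly for other criteria. For SLQ problems with a running cost, see Gaubert and Qu \cite{GQ} for constant coefficients and Lin and Touzi \cite{LT} for random ones. The work closest to ours concerns power utility and risk-sensitive control: Kaise and Sheu \cite{KS}, Guasoni and Robertson \cite{GR}, Ichihara and Sheu \cite{IS}, and Robertson and Xing \cite{RX}. There the logarithm of the value function solves a viscous Hamilton--Jacobi equation whose quadratic term is definite. Under suitable mean reversion, its long-run behavior is described by one ergodic constant. Hu, Madec and Richou \cite{HMR} obtain such a description for Lipschitz nonlinearities.

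For the MV criterion, the quadratic term has the matrix $\rho^\top\rho-\frac12I$, which need not have a sign. With one factor and constant correlation this causes no difficulty, because a power or logarithmic transformation makes the equation linear; see Zariphopoulou \cite{Zar} and Hobson \cite{Hob}. If $|\rho|$ crosses $1/\sqrt2$, the Hamiltonian is neither convex, concave nor coercive, and the results above do not apply. We show that their conclusion can then fail, and we describe what replaces it.

Our contributions, all under Assumptions \ref{A1} and \ref{A2}, are the following.
\textbf{First}, for one factor and arbitrary correlation, each account has a compact set of \emph{walls} contained in $\{|\rho|=1/\sqrt2\}$. Each interval between walls has its own growth rate and its own stationary feedback gain (Theorem \ref{T1}). At a wall where $|\rho|$ crosses $1/\sqrt2$ transversally, the rate is the mean of the two neighboring rates. If these differ, the gain grows like $T^2$ with an explicit constant (Theorem \ref{T2}).
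\textbf{Second}, for one factor, the rate is independent of $y$ for every market price of risk exactly when $|\rho|^2-\frac12$ does not change sign. Otherwise the gap between rates can be arbitrarily large, and it survives small perturbations of the model (Theorem \ref{T3}). For several factors, there is a single rate if $\rho^\top\rho-\frac12I$ is semidefinite of one sign everywhere (Theorem \ref{T4}).
\textbf{Finally}, in these cases we obtain the exponents in Problem \ref{P1} for every $\Sigma$ (Theorem \ref{T5}). We give a complete market with an Ornstein--Uhlenbeck factor in which the sign of $Y(0)$ decides which of two accounts is exponentially better.

The proofs use three classical devices: the Pr\"ufer angle, the $L^1$ method of Kruzhkov \cite{Kru} with stationary solutions in place of constants as in \cite{AP}, and barriers that blow up at the boundary as in Lasry and Lions \cite{LL}. There are related phenomena in other settings. In finite-state games, ergodicity can fail when the players control disjoint sets of states \cite{AGH}. Convergence to a steady state with infinite slope at the boundary occurs for superquadratic Hamiltonians \cite{SV}.

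Section \ref{sec:pre} states the assumptions and reduces Problem \ref{P1} to a scalar equation. Section \ref{sec:sol} contains the main results. Section \ref{sec:ex} presents the two-account example, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries and Bridge Problems}\label{sec:pre}

\subsection{Notation}

Symmetric matrices are compared as quadratic forms, and $\log$ of a positive definite matrix is the matrix logarithm. We write $s_-$ and $s_+$ for the smallest and largest eigenvalues of $\Sigma$, and $B_R$ for the open ball of radius $R$ about the origin. The letter $C$ denotes constants that may change from line to line and do not depend on time.

\subsection{Assumptions on the coefficients}

\begin{assumption}\label{A1}
The drift $b$ is smooth and Lipschitz, and $\langle b(y),y\rangle/|y|\to-\infty$ as $|y|\to\infty$.
\end{assumption}

\begin{assumption}\label{A2}
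The functions $\theta_i$ and $E_i$ are smooth, $\theta_i$ is bounded, and $E_iE_i^\top=I$.
\end{assumption}

Smooth means $C^\infty$. Both assumptions are in force throughout. Assumption \ref{A1} makes $Y$ exponentially ergodic. Assumption \ref{A2} puts the SRE in the singular case of \cite{KT02,KT03}.

\subsection{Bridge problems}

We first look at one account and drop the index $i$.

\begin{prob}\label{P2}
Minimize $\E[X(T)^2]$ for a single account with $X(0)=1$.
\end{prob}

Its SRE is
\begin{equation}\label{SRE}
\dd p=\frac{|p\,\theta(Y)+E(Y)\Lambda|^2}{p}\dd t+\langle\Lambda,\dd W\rangle,\qquad p(T)=1 .
\end{equation}
We use the following result of \cite{KT02}. Equation \eqref{SRE} has exactly one solution with $p$ bounded and uniformly positive and $\Lambda$ square integrable. The value of Problem \ref{P2} is $p(0)$, and its optimal control is $u=-(\theta+E\Lambda/p)X$.

Set
\[
\kappa:=\sup|\theta|^2,\qquad M:=\rho^\top\rho-\tfrac12I,\qquad \beta:=b-2\rho^\top\theta,
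\]
so that $-\frac12I\le M\le\frac12I$. The substitution $p(t)=e^{-v(T-t,Y(t))}$ leads to
\begin{equation}\label{HJ}
v_t=\tfrac12\Delta v+H(y,\nabla v),\qquad v(0,\cdot)=0,
\end{equation}
where
\[
H(y,z):=|\theta-\rho z|^2-\tfrac12|z|^2+\langle b,z\rangle=\langle Mz,z\rangle+\langle\beta,z\rangle+|\theta|^2 .
\]

\begin{lemma}\label{L1}
Equation \eqref{HJ} has a unique smooth solution that is bounded on each strip $[0,T]\times\R^\ell$. It satisfies
\begin{equation}\label{vt}
0\le v_t\le\kappa .
\end{equation}
The value of Problem \ref{P2} is $e^{-v(T,y)}$, and its optimal control is $u(t)=-\Theta(T-t,Y(t))X(t)$, with the gain
\begin{equation}\label{gain}
\Theta:=\theta-\rho\nabla v .
\end{equation}
\end{lemma}

\begin{proof}
Multiply $b,\theta,\rho$ by a smooth compactly supported cutoff that takes values in $[0,1]$ and equals one on $B_N$. The resulting Cauchy problem has a classical solution $v^N$ with bounded gradient on each strip \cite[Chapter V, Theorem 8.1]{LSU}. The maximum principle gives $0\le v^N\le\kappa t$. The difference $v^N(t+h,\cdot)-v^N(t,\cdot)$ solves a linear equation without zero-order term, so it stays in $[0,\kappa h]$. The local gradient estimates for equations of quadratic growth and the Schauder estimates \cite[Chapters IV and V]{LSU} are uniform in $N$. A subsequence therefore converges to a smooth solution of \eqref{HJ} satisfying \eqref{vt}.

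Now let $v$ be any smooth solution that is bounded on strips. By It\^o's formula, $p(t)=e^{-v(T-t,Y(t))}$ and $\Lambda=-p\,(\nabla v,0)$ solve \eqref{SRE}. The process $p$ is bounded, uniformly positive and has nonnegative drift. Applying It\^o's formula to $p^2$ shows that $\Lambda$ is square integrable. The result quoted from \cite{KT02} gives the remaining assertions, including uniqueness.
\end{proof}

Write $v_i$ and $\Theta_i$ for these functions in account $i$.

\begin{proposition}\label{reduce}
The supremum of the squared Sharpe ratios of account $i$ over $[0,T]$ is $e^{v_i(T,y)}-1$. Moreover,
\begin{gather}
(\log s_-)I\le \log P_T(y)+\diag\big(v_1(T,y),\dots,v_n(T,y)\big)\le(\log s_+)I,\label{redP}\\
\frac1{4s_+}\sum_{i}\upsilon_i^2\big(e^{v_i(T,y)}-1\big)\le\mathcal J_T(x,y)-\langle\upsilon,x\rangle\le\frac1{4s_-}\sum_{i}\upsilon_i^2\big(e^{v_i(T,y)}-1\big).\label{redJ}
\end{gather}
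If $\Sigma$ is diagonal, the supremum in \eqref{MV} is attained by
\begin{equation}\label{opt}
u_i(t)=\Theta_i(T-t,Y(t))\,(\xi_i-X_i(t)),\qquad \xi_i:=x_i+\frac{\upsilon_i\,e^{v_i(T,y)}}{2\Sigma_{ii}} .
\end{equation}
\end{proposition}

\begin{proof}
The terminal profits $g$ of account $i$ form a linear space. For $g\ne0$ we have $\min_{a\in\R}\E(1-ag)^2=\Var(g)/\E g^2$. Taking the infimum over $g$ gives the familiar identity $\sup_g(\E g)^2/\Var(g)=e^{v_i}-1$. Hence, for $s>0$,
\[
\sup_g\{\upsilon_i\E g-s\Var(g)\}=\frac{\upsilon_i^2(e^{v_i}-1)}{4s}.
\]
The orthogonal projection $g^*$ of $1$ onto the profits satisfies $\E g^*=\E (g^*)^2=1-e^{-v_i}$. So the supremum is attained at $\upsilon_ie^{v_i}g^*/(2s)$, and Lemma \ref{L1} gives \eqref{opt}.

For diagonal $\Sigma$ the accounts decouple. Since $s_-I\le\Sigma\le s_+I$, we obtain \eqref{redJ} and
$s_-\diag(e^{-v_i})\le P_T\le s_+\diag(e^{-v_i})$. The logarithm is operator monotone, which gives \eqref{redP}.
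\end{proof}

Problem \ref{P1} is thus reduced to the following one.

\begin{prob}\label{P3}
Describe $v(T,\cdot)/T$ and $\nabla v(T,\cdot)$ as $T\to\infty$.
\end{prob}

\begin{remark}\label{comp}
We shall use an elementary comparison principle. Let $v^-$ and $v^+$ be a smooth subsolution and supersolution of the equation in \eqref{HJ} on $[0,T]\times\mathcal O$, with $\mathcal O$ open and $v^-\le v^+$ at $t=0$. Suppose that $v^+-v^-\to+\infty$, uniformly in $t$, as $y$ leaves the compact subsets of $\mathcal O$. Then $v^-\le v^+$. Indeed, at a positive maximum of $v^--v^+-\varepsilon t$ the two gradients agree, and the differential inequalities give $\varepsilon\le0$.
\end{remark}

\section{Solution to Problem \ref{P1}}\label{sec:sol}

In Subsections \ref{ss:shoot}--\ref{ss:thr} there is one factor, $\ell=1$, and we write
\[
m:=M=|\rho|^2-\tfrac12,\qquad H(y,z)=mz^2+\beta z+|\theta|^2 .
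\]
Note that $\beta(y)\to\mp\infty$ as $y\to\pm\infty$.

\subsection{The stationary equation}\label{ss:shoot}

A function $kt+U(y)$ solves the equation in \eqref{HJ} when $z=U'$ solves
\begin{equation}\label{ODE}
\tfrac12z'+H(y,z)=k .
\end{equation}
The usual ergodic approach looks for one constant $k$ and a bounded solution on the whole line. Such a pair need not exist here, so we also use solutions that blow up. The angle $\psi=\arctan z$ satisfies
\begin{equation}\label{angle}
\psi'=F(y,\psi,k):=2\big[(k-|\theta|^2)\cos^2\psi-\beta\sin\psi\cos\psi-m\sin^2\psi\big].
\end{equation}
This equation is smooth and periodic in $\psi$, so all its solutions are global.

Fix $y\in\R$. For $|\alpha|<\pi/2$, let $z_{k,\alpha}$ be the solution of \eqref{ODE} with $z(y)=\tan\alpha$, on its maximal interval. The ends of this interval may be finite or infinite. With $\inf\emptyset=\pi/2$, define
\begin{align*}
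\alpha_+(y,k)&:=\inf\{\alpha:\ z_{k,\alpha}\to+\infty\text{ at the right end}\},\\
\alpha_-(y,k)&:=\inf\{\alpha:\ z_{k,\alpha}\to+\infty\text{ at the left end}\}.
\end{align*}

\begin{lemma}\label{shoot}
For each $y\in\R$ the following hold.
\begin{enumerate}
\item At the corresponding end, $z_{k,\alpha}$ tends to $+\infty$ if $\alpha>\alpha_\pm(y,k)$, and to $-\infty$ if $\alpha<\alpha_\pm(y,k)$.
\item Both $\alpha_\pm$ are continuous in $k$. The function $\alpha_+$ is nonincreasing and $\alpha_-$ is nondecreasing, and neither takes a value in $(-\pi/2,\pi/2)$ twice.
\item The shooting equation
\begin{equation}\label{root}
\alpha_+(y,k)=\alpha_-(y,k)
\end{equation}
has a root $k\in[0,\kappa]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The reflection $(y,z)\mapsto(-y,-z)$ preserves the assumptions and exchanges the two ends. It therefore suffices to prove parts 1 and 2 at the right end. Let $k$ range over a bounded interval.

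\emph{Part 1.} For each $N\ge1$ there is $R_N\ge y$ such that, on $[R_N,\infty)$,
\begin{equation}\label{repel}
z'\sgn z\ge1\qquad\text{whenever }1\le|z|\le N .
\end{equation}
Hence a solution with $z\ge1$ at some point of $[R_1,\infty)$ tends to $+\infty$ at its right end. Likewise, one with $z\le-1$ at such a point tends to $-\infty$. A solution with a finite right end also tends to $+\infty$ or $-\infty$.

Every other solution satisfies $|z|<1$ on $[R_1,\infty)$. The difference $\delta$ of two such solutions obeys $\delta'=-2(\beta+m(z_1+z_2))\delta$, and so it is unbounded unless it vanishes. Thus at most one $\alpha$ is exceptional. Solutions do not cross, so the angles leading to $+\infty$ form an upper interval and those leading to $-\infty$ form a lower interval. This proves part 1.

\emph{Part 2.} The right side of \eqref{angle} is nondecreasing in $k$, so $\alpha_+$ is nonincreasing. Suppose that $k<k'$ and $\alpha_+(y,k)=\alpha_+(y,k')=\alpha$, with $|\alpha|<\pi/2$. At a point $y_1$ slightly to the right of $y$ we have $z_{k',\alpha}>z_{k,\alpha}$. Then $z_{k',\alpha-\varepsilon}(y_1)>z_{k,\alpha+\varepsilon}(y_1)$ for small $\varepsilon>0$. The smaller solution tends to $+\infty$, and by comparison so does the larger one. This contradicts part 1.

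For continuity, take $\pi/2>\alpha>\tilde\alpha>\alpha_+(y,k)$. Let $\psi>\tilde\psi$ be the solutions of \eqref{angle} with these values at $y$. If $z_{k,\tilde\alpha}$ blows up at a finite point $y_1>y$, then
\[
\psi>-\pi/2\ \text{ on }[y,y_1],\qquad \psi(y_1)>\pi/2 .
\]
Otherwise there is $y_1\ge R_1$ with
\[
\psi>-\pi/2\ \text{ on }[y,y_1],\qquad \psi(y_1)>\pi/4 .
\]
Either pair of strict inequalities persists for $k'$ near $k$. With \eqref{repel}, it forces $z_{k',\alpha}\to+\infty$. Hence $\alpha_+$ is upper semicontinuous in $k$. The same argument with angles below $\alpha_+(y,k)$ gives lower semicontinuity.

\emph{Part 3.} If $k>\kappa$, then $z'>0$ wherever $z=0$. So $z_{k,0}$ is positive to the right of $y$ and negative to its left, and part 1 gives $\alpha_+\le0\le\alpha_-$. For $k<0$ the inequalities are reversed. By continuity there is a root in $[0,\kappa]$.
\end{proof}

By monotonicity, the common value in \eqref{root} is the same for all roots. We denote it by $\varphi_*(y)$ and define the set of \textbf{walls}
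\[
\mathcal W:=\{y\in\R:\ |\varphi_*(y)|=\pi/2\}.
\]
For $y\notin\mathcal W$ the root is unique by Lemma \ref{shoot}, and we denote it by $\gamma(y)$.

\subsection{Convergence of the growth rate and the feedback}\label{ss:conv}

Put $w:=v_y$ and $\varphi:=\arctan w$. At each fixed time, $w$ solves \eqref{ODE} with the bounded function $v_t$ in place of $k$. Therefore
\begin{equation}\label{phiy}
\varphi_y=F(y,\varphi,v_t).
\end{equation}

\begin{lemma}\label{apriori}
The functions $\varphi(t,\cdot)$ are locally Lipschitz, uniformly in $t\ge0$. For each $y$, the function $\varphi(\cdot,y)$ is uniformly continuous on $[0,\infty)$. Finally, $\sup_{t\ge0}|w(t,y)|\to0$ as $|y|\to\infty$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{vt} and \eqref{phiy}.

Let $L\ge2$ be a common Lipschitz constant on $[y,y+1]$, and suppose that $\varphi(t,y)-\varphi(s,y)=3\varepsilon>0$. Then $w(t,\cdot)-w(s,\cdot)\ge\varepsilon$ on $[y,y+\varepsilon/L]$. Integrating over this interval and using \eqref{vt} gives $\varepsilon^2/L\le\kappa|t-s|$. This proves the second claim.

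Given $\varepsilon>0$, there is $R$, independent of $t$, such that $w_y\sgn w>0$ whenever $y\ge R$ and $|w|=\varepsilon$. If $|w(t,y_1)|\ge\varepsilon$ for some $y_1\ge R$, then $w(t,\cdot)$ keeps its sign and $|w(t,\cdot)|\ge\varepsilon$ on $[y_1,\infty)$. This is impossible because $v(t,\cdot)$ is bounded. The left half-line is handled by reflection.
\end{proof}

The next lemma is the main estimate. It rests on the conservation law $w_t=(v_t)_y$. Each stationary solution limits the total flux that can pass through a given point. For fixed $y$ and $|\alpha|<\pi/2$, let
\[
\mathcal T^+_\alpha:=\{t\ge0:\varphi(t,y)>\alpha\},\qquad \mathcal T^-_\alpha:=\{t\ge0:\varphi(t,y)<\alpha\},
\]
and
\[
Q^\pm_{k,\alpha}(T):=\int_{\mathcal T^\pm_\alpha\cap[0,T]}\big(v_t(t,y)-k\big)\dd t .
\]

\begin{lemma}\label{flux}
There is a constant $C$, depending on $y,k,\alpha$ but not on $T$, such that
\begin{align}
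Q^+_{k,\alpha}(T)&\le C\quad\text{if }\alpha>\alpha_+(y,k),& Q^+_{k,\alpha}(T)&\ge-C\quad\text{if }\alpha>\alpha_-(y,k),\label{flux+}\\
Q^-_{k,\alpha}(T)&\le C\quad\text{if }\alpha<\alpha_-(y,k),& Q^-_{k,\alpha}(T)&\ge-C\quad\text{if }\alpha<\alpha_+(y,k).\label{flux-}
\end{align}
\end{lemma}

\begin{proof}
Let $(y_-,y_+)$ be the maximal interval of $z=z_{k,\alpha}$, and set $q:=w-z$ and $f:=v_t-k$. Then
\[
q_t=f_y,\qquad f=\tfrac12q_y+H(\cdot,w)-H(\cdot,z).
\]
In particular, $f=\frac12q_y$ at every zero of $q$.

Suppose that $\alpha>\alpha_+(y,k)$, so that $z\to+\infty$ at $y_+$. By Lemma \ref{apriori} and continuity, $w$ is bounded on $[0,T]\times\R$. Hence $q<0$ near $y_+$ for all $t\le T$.

Fix $t\le T$ and consider the components of $\{q(t,\cdot)>0\}$ in $[y,y_+)$. At each right endpoint, $q=0$ and $q_y\le0$, so $f\le0$. At each left endpoint, $q=0$ and $q_y\ge0$, so $f\ge0$. The only exception is the endpoint $y$ when $t\in\mathcal T^+_\alpha$. Summing over the components gives
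\[
\int_y^{y_+}\mathbf 1_{\{q>0\}}\,q_t\le-\mathbf 1_{\mathcal T^+_\alpha}(t)\,f(t,y).
\]
We integrate in $t$ and use $w(0,\cdot)=0$ to obtain
\[
0\le\int_y^{y_+}\max\{q(T,\cdot),0\}\le\int_y^{y_+}\max\{-z,0\}-Q^+_{k,\alpha}(T).
\]
The integral on the right is finite and independent of $T$. This proves the first bound.

If $\alpha>\alpha_-(y,k)$, we work on $(y_-,y]$. The exceptional endpoint is now a right endpoint, so the boundary term changes sign. This gives the second bound in \eqref{flux+}. Applying both arguments to $(-q,-f)$ gives \eqref{flux-}.
\end{proof}

\begin{theorem}\label{T1}
Let $\ell=1$, and let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item As $T\to\infty$, $\arctan v_y(T,\cdot)\to\varphi_*$ uniformly on $\R$.
\item The set $\mathcal W$ is a compact subset of $\{|\rho|=1/\sqrt2\}$.
\item On each component of $\R\setminus\mathcal W$, the function $\gamma$ is constant and $w_*:=\tan\varphi_*$ solves \eqref{ODE} with $k=\gamma$. Locally uniformly on $\R\setminus\mathcal W$,
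\[
\frac{v(T,\cdot)}T\to\gamma,\qquad v_t(T,\cdot)\to\gamma,\qquad \Theta(T,\cdot)\to\theta-\rho w_* .
\]
\item Equation \eqref{ODE} has a bounded solution on $\R$ for some $k$ if and only if $\mathcal W=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Fix $y$ and a root $k_*$ of \eqref{root}. Let $\varphi_*(y)<\alpha<\pi/2$. By continuity there are $k<k_*<k'$ with $\alpha>\alpha_+(y,k)$ and $\alpha>\alpha_-(y,k')$. By \eqref{flux+},
\[
(k'-k)\,\big|\mathcal T^+_\alpha\cap[0,T]\big|=Q^+_{k,\alpha}(T)-Q^+_{k',\alpha}(T)\le C .
\]
So $\mathcal T^+_\alpha$ has finite Lebesgue measure. Since $\varphi(\cdot,y)$ is uniformly continuous, $\limsup_{t\to\infty}\varphi(t,y)\le\alpha$. In the same way, \eqref{flux-} gives $\liminf_{t\to\infty}\varphi(t,y)\ge\alpha$ whenever $-\pi/2<\alpha<\varphi_*(y)$. As $|\varphi|<\pi/2$, it follows that $\varphi(t,y)\to\varphi_*(y)$, also when $y\in\mathcal W$. Lemma \ref{apriori} makes the convergence uniform.

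\emph{Part 2.} The limit $\varphi_*$ is locally Lipschitz and tends to zero at $\pm\infty$, so $\mathcal W$ is compact. We integrate \eqref{phiy} over an interval, use \eqref{vt} and let $t\to\infty$. On each compact interval this gives
\begin{equation}\label{limang}
\big|\varphi_*'+2m\sin^2\varphi_*\big|\le C\cos\varphi_*\qquad\text{a.e.}
\end{equation}
If $y_0\in\mathcal W$ and $m(y_0)\ne0$, then $\varphi_*$ is strictly monotone near $y_0$ by \eqref{limang}. This contradicts $|\varphi_*|\le\pi/2$.

\emph{Part 3.} On a compact interval disjoint from $\mathcal W$, part 1 shows that $w(t,\cdot)$ is bounded uniformly in $t$ and converges uniformly to $w_*$. This gives the limit of $\Theta$. On this interval, $g=v_t$ is a bounded solution of
\[
g_t=\tfrac12g_{yy}+(2mw+\beta)g_y ,
\]
whose coefficients are bounded. By the interior H\"older estimate \cite[Chapter III, Section 10]{LSU}, the functions $v_t(t,\cdot)$, $t\ge1$, are equicontinuous on smaller intervals. They also converge as distributions, because $v_t=\frac12w_y+H(y,w)$. Hence they converge locally uniformly on $\R\setminus\mathcal W$ to a function $\tilde\gamma$, and so does $v(T,\cdot)/T$.

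For $y,y'$ in one component, $v(T,y)-v(T,y')$ stays bounded. So $\tilde\gamma$ is constant on that component, and $\frac12w_*'+H(y,w_*)=\tilde\gamma$ there.

It remains to identify $\tilde\gamma$. Let $y\notin\mathcal W$ and $k>\gamma(y)$. By Lemma \ref{shoot} we can choose $\alpha$ with $\alpha_+(y,k)<\alpha<\varphi_*(y)$. Then $\mathcal T^+_\alpha$ contains all large times, and \eqref{flux+} gives $\tilde\gamma(y)\le k$. For $k<\gamma(y)$, choose $\varphi_*(y)<\alpha<\alpha_+(y,k)$. Then \eqref{flux-} gives $\tilde\gamma(y)\ge k$. Thus $\tilde\gamma=\gamma$.

\emph{Part 4.} If $\mathcal W=\emptyset$, then $w_*$ is a bounded solution. Conversely, let $z$ be a bounded solution for some $k$. Part 1 of Lemma \ref{shoot} forces $\alpha_+(y,k)=\alpha_-(y,k)=\arctan z(y)$ for every $y$. Hence there are no walls.
\end{proof}

At a simple zero of $m$, the behavior on the wall itself can be computed.

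\begin{theorem}\label{T2}
In the setting of Theorem \ref{T1}, let $y_0\in\mathcal W$ and $m'(y_0)\ne0$. Let $\gamma_-$ and $\gamma_+$ be the values of $\gamma$ just to the left and just to the right of $y_0$. Then $m'(y_0)(\gamma_+-\gamma_-)\ge0$, and
\begin{equation}\label{wall}
\lim_{T\to\infty}\frac{v(T,y_0)}T=\frac{\gamma_++\gamma_-}2,\qquad
\lim_{T\to\infty}\frac{v_y(T,y_0)}{T^2}=\frac{m'(y_0)\,(\gamma_+-\gamma_-)^2}{\pi^2}.
\end{equation}
In particular, if all zeros of $m$ are simple, then $v(T,\cdot)/T$ converges everywhere to a step function with finitely many jumps.
\end{theorem}

\begin{proof}
The point $y_0$ is an isolated zero of $m$, and hence an isolated wall. By reflection we may assume that $\varphi_*(y_0)=\pi/2$. Then $w(T,\cdot)\ge1$ on a fixed neighborhood of $y_0$ for all large $T$. On this neighborhood $\eta:=1/w$ satisfies
\[
\eta_y=2m+a\,\eta,\qquad a:=2\beta+2(|\theta|^2-v_t)\eta ,
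\]
and $a$ is bounded uniformly in $T$. Put $\varepsilon_T:=\eta(T,y_0)$, which tends to zero. Variation of constants gives, uniformly in $T$,
\[
\eta(T,y_0+s)=\varepsilon_T\,(1+O(s))+m'(y_0)s^2\,(1+O(s)).
\]
Since $\eta>0$, we must have $m'(y_0)>0$.

Fix a small $r>0$ and integrate $w=1/\eta$. Each of the increments $v(T,y_0+r)-v(T,y_0)$ and $v(T,y_0)-v(T,y_0-r)$ equals
\[
(1+O(r))\int_0^r\frac{\dd s}{\varepsilon_T+m'(y_0)s^2}=(1+O(r)+o(1))\,A_T,\qquad A_T:=\frac{\pi}{2\sqrt{m'(y_0)\,\varepsilon_T}} .
\]
By Theorem \ref{T1}, their sum is $(\gamma_+-\gamma_-+o(1))T$. Letting $T\to\infty$ and then $r\to0$ shows that $A_T/T\to(\gamma_+-\gamma_-)/2$. This yields the sign condition and both limits in \eqref{wall}. The last assertion holds because a compact set of isolated points is finite.
\end{proof}

At such a wall we set $\gamma(y_0):=(\gamma_++\gamma_-)/2$.

\subsection{The sharp condition for ergodicity}\label{ss:thr}

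We now determine which correlations admit walls and different rates.

\begin{theorem}\label{T3}
Let $\ell=1$, and fix $b$ and $E$ as in Assumptions \ref{A1} and \ref{A2}. The following are equivalent.
\begin{enumerate}
\item Either $|\rho|\le1/\sqrt2$ everywhere or $|\rho|\ge1/\sqrt2$ everywhere.
\item For every bounded smooth $\theta$, there are no walls.
\item For every bounded smooth $\theta$, the limit of $v(T,y)/T$ exists and does not depend on $y$.
\end{enumerate}
If these conditions fail, there are open intervals $I_+,I_-$ and a constant $C_0$ with the following property. For every $L$, some smooth compactly supported $\theta$ gives
\begin{equation}\label{break}
\gamma\ge L\ \text{ on }I_+,\qquad \gamma\le C_0\ \text{ on }I_- .
\end{equation}
The bounds \eqref{break} also hold for all coefficients that satisfy Assumptions \ref{A1} and \ref{A2} and are uniformly close enough to $(b,\theta,\rho)$ on $I_+\cup I_-$.
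\end{theorem}

\begin{proof}
Suppose that $m\ge0$. Then \eqref{limang} gives $\varphi_*'\le C\cos\varphi_*$ on compact intervals. By Gronwall's inequality, $\varphi_*$ cannot reach $\pi/2$ from a smaller value as $y$ increases. Nor can it reach $-\pi/2$ from a larger value as $y$ decreases. Since $\varphi_*(\pm\infty)=0$, there are no walls. If $m\le0$, the two directions are exchanged. So condition 1 implies condition 2, which implies condition 3 by Theorem \ref{T1}.

Now suppose that condition 1 fails. It suffices to prove \eqref{break} and its stability. Choose $\mu>0$ and intervals $I_\pm=(y_\pm-r,y_\pm+r)$ on which $\pm m\ge\mu$. Their closures are disjoint. On either interval, write $s=y-y_\pm$ and
\[
U_0:=\frac1\mu\log(r^2-s^2),\qquad\text{so that}\qquad sU_0'\le0,\qquad U_0''=-\mu(U_0')^2-\frac{2}{\mu(r^2-s^2)} .
\]
Near the endpoints, $(U_0')^2$ is of order $(r^2-s^2)^{-2}$. Hence on both intervals
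\begin{equation}\label{U0}
\tfrac12U_0''+bU_0'+|m|(U_0')^2\ge\tfrac\mu4(U_0')^2-C_1 ,
\end{equation}
where $C_1$ depends only on $b,\mu,r$ and $y_\pm$.

For $N>0$, take a smooth compactly supported $\theta$ with $\theta=0$ on $I_-$ and $\theta=Ns\,\rho/|\rho|$ on $I_+$. On $I_-$ put $U_-:=-U_0$. By \eqref{U0},
\begin{equation}\label{low}
\tfrac12U_-''+H(y,U_-')\le C_1-\tfrac\mu4(U_0')^2 .
\end{equation}
On $I_+$ put $U_+:=U_0+Ns^2/8$. Expanding $H$ gives
\begin{align*}
\tfrac12U_+''+H(y,U_+')={}&\Big[\tfrac12U_0''+bU_0'+m(U_0')^2\Big]+\frac N8+\Big(\frac m2-2|\rho|\Big)NsU_0'\\
&+\Big(1-\frac{|\rho|}2+\frac m{16}\Big)N^2s^2+\frac{bNs}4 .
\end{align*}
On $I_+$ we have $0<m\le\frac12$ and $1/\sqrt2<|\rho|\le1$. So the third term is nonnegative, and the last two terms add up to at least $-b^2/32$. Thus
\begin{equation}\label{high}
\tfrac12U_+''+H(y,U_+')\ge\frac N8-C_2+\tfrac\mu4(U_0')^2 ,
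\end{equation}
with $C_2$ independent of $N$.

Set $C_0:=C_1+1$ and choose $N$ with $N/8-C_2\ge L+1$. Then $Lt+U_+$ is a subsolution on $I_+$ that tends to $-\infty$ at the endpoints. Similarly, $C_0t+U_-$ is a supersolution on $I_-$ that tends to $+\infty$ at the endpoints. Remark \ref{comp} gives
\[
v(T,\cdot)\ge LT+U_+-\max U_+\ \text{ on }I_+,\qquad v(T,\cdot)\le C_0T+U_--\min U_-\ \text{ on }I_- .
\]
The intervals contain no walls, so \eqref{break} follows.

Finally, changing $(b,\theta,\rho)$ by at most $\delta\le1$ changes $H(y,U_\pm')$ by at most $C_N\delta(1+(U_0')^2)$. For small $\delta$, this is absorbed by the margins in \eqref{low} and \eqref{high}, and $m$ keeps its sign on $I_\pm$. The same barriers then apply.
\end{proof}

\begin{remark}
The barrier $U_+$ shows why mixing of the factor does not restore ergodicity. Start in $I_+$, fix a target $\xi$, and use $u=(\theta-\rho U_+')(Y)\,(\xi-X)$ until $Y$ leaves $I_+$. Up to that time,
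\[
e^{Lt-U_+(Y(t))}\,(\xi-X(t))^2
\]
is a nonnegative local supermartingale, so it has a finite limit. Since $e^{-U_+}$ blows up at the endpoints, the wealth reaches the target at the exit time. Later market conditions are then irrelevant to this investor.
\end{remark}

\begin{remark}
There can be arbitrarily many different rates. Suppose that $m<0$ at both endpoints of a bounded interval. For small $\mu$, the barrier $U_-$ on this interval bounds $\limsup v/T$ by a constant that depends only on the coefficients there. Take several such intervals with disjoint closures, each containing a point where $m>0$. Choose $\theta$ on them one at a time, so that each new lower bound $L$ exceeds all previous upper bounds.
\end{remark}

\subsection{Several factors}

For uniformly definite $M$, a single rate is what the theory in \cite{KS,IS,RX} describes. The following argument also covers semidefinite $M$, and so it includes the threshold itself.

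\begin{theorem}\label{T4}
Let $\ell\ge1$, and let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $\rho^\top\rho\le\frac12I$ everywhere or that $\rho^\top\rho\ge\frac12I$ everywhere. Then $v(T,\cdot)/T$ converges locally uniformly to a constant $\gamma$. For every $\ell$ and every $\rho_0>1/\sqrt2$, this conclusion fails in some model with $\rho^\top\rho\le\rho_0^2I$.
\end{theorem}

\begin{proof}
Write $\mathcal L:=\frac12\Delta+\langle\beta,\nabla\rangle$ and $c:=|\theta|^2$. Apart from equation \eqref{HJ}, we use only that $|v_t|$, $|c|$ and $|v_t-c|$ are at most $\kappa$, and that $-\frac12I\le M\le\frac12I$. These facts are unchanged when $(v,M,c)$ is replaced by $(-v,-M,-c)$. So we may assume that $M\ge0$. At every time,
\begin{equation}\label{ell}
\big|\mathcal Lv+\langle M\nabla v,\nabla v\rangle\big|\le\kappa .
\end{equation}

\emph{Step 1: an oscillation bound.} Let $\omega(y):=(1+|y|^2)^{1/2}$ and $0<\varepsilon<1$. Choose $R$ with $\varepsilon\mathcal L\omega<-\kappa-1$ outside $B_R$. Fix the time. Let $y^+$ maximize $v-\varepsilon\omega$, and let $y^-$ minimize $v+\varepsilon\omega$. By \eqref{ell}, both points lie in $B_R$. By their definition,
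\begin{equation}\label{sand}
v(y^-)-\varepsilon\omega\le v\le v(y^+)+\varepsilon\omega .
\end{equation}

On $B_{4R}$, the function $g:=v-v(y^-)+1+4R$ is nonnegative. It satisfies $\mathcal Lg\le\kappa$ and $g(y^-)=1+4R$. The weak Harnack inequality \cite[Theorem 8.18]{GT} gives
\[
\int_{B_{2R}}g\le C\Big(1+\inf_{B_R}g\Big)\le C .
\]
The function $h:=e^{v-v(y^+)}$ is at most $e^{1+4R}$ on $B_{4R}$. It satisfies $h(y^+)=1$ and, because $M\le\frac12I$, also $\mathcal Lh\ge-\kappa h$. The local maximum principle \cite[Theorem 8.17]{GT} gives
\[
1\le\sup_{B_R}h\le C\|h\|_{L^2(B_{2R})}.
\]
Hence $h\ge1/C$ on a subset of $B_{2R}$ of measure at least $1/C$. At some point of this subset, $g$ is bounded by a constant. Therefore $v(y^+)-v(y^-)\le C$, and \eqref{sand} yields
\begin{equation}\label{osc}
|v(t,y)-v(t,0)|\le C_\varepsilon+\varepsilon\omega(y)\qquad\text{for all }t\ge0,\ y\in\R^\ell .
\end{equation}

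\emph{Step 2: the limit.} For a large constant $K$, the function $\omega+Kt$ is a supersolution. Since $H$ is convex in $z$, so is $(1-\varepsilon)v+\varepsilon(\omega+Kt)+C_\varepsilon$. By \eqref{osc} and Remark \ref{comp}, this function dominates $v(t+s,y)-v(s,0)$ for every $s\ge0$. At $y=0$ we get
\[
v(t+s,0)\le v(s,0)+v(t,0)+\varepsilon(K+\kappa)t+C_\varepsilon+1 .
\]
Iterating in $s$ gives
\[
\limsup_{T\to\infty}\frac{v(T,0)}T\le\frac{v(t,0)}t+\varepsilon(K+\kappa)+\frac{C_\varepsilon+1}t .
\]
Take the lower limit as $t\to\infty$, and then let $\varepsilon\to0$. This shows that $v(T,0)/T$ converges. By \eqref{osc}, $v(T,\cdot)/T$ converges locally uniformly to the same number.

\emph{Step 3: sharpness.} Take $b(y)=-y$, $d=\ell+1$ and one asset, correlated only with the first factor. Let all market coefficients depend only on $y_1$. By uniqueness in Lemma \ref{L1}, $v$ is then the solution for one factor. Choose $|\rho|\le\rho_0$ with values on both sides of $1/\sqrt2$, and apply Theorem \ref{T3}.
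\end{proof}

\subsection{The exponents of the matrix equation}

Let $\gamma_i$, $m_i$ and $\mathcal W_i$ denote the objects above for account $i$.

\begin{theorem}\label{T5}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $y$. Suppose that each account satisfies one of the following conditions:
\begin{enumerate}
\item $\ell=1$, and either $y\notin\mathcal W_i$ or $m_i'(y)\ne0$;
\item $\rho_i^\top\rho_i-\frac12I$ is everywhere positive semidefinite or everywhere negative semidefinite.
\end{enumerate}
Then, for every positive definite $\Sigma$, every $\upsilon\ne0$ and every $x$,
\begin{gather*}
\lim_{T\to\infty}-\frac1T\log P_T(y)=\diag\big(\gamma_1(y),\dots,\gamma_n(y)\big),\\
\lim_{T\to\infty}\frac1T\log\big(1+\mathcal J_T(x,y)-\langle\upsilon,x\rangle\big)=\max\{\gamma_i(y):\ \upsilon_i\ne0\}.
\end{gather*}
For $\ell=1$, this covers every $y$ at which no $|\rho_i|$ equals $1/\sqrt2$. If $\ell=1$ and $\Sigma$ is diagonal, the gain of account $i$ in the optimal strategy \eqref{opt} converges locally uniformly on $\R\setminus\mathcal W_i$ as the remaining horizon tends to infinity.
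\end{theorem}

\begin{proof}
By Theorems \ref{T1}, \ref{T2} and \ref{T4}, $v_i(T,y)/T\to\gamma_i(y)$ for every $i$. The first limit follows from \eqref{redP}. Since $v_i\ge0$, \eqref{redJ} shows that $1+\mathcal J_T-\langle\upsilon,x\rangle$ lies between two constant positive multiples of $\max\{e^{v_i(T,y)}:\upsilon_i\ne0\}$. This gives the second limit. The remaining assertions are parts 2 and 3 of Theorem \ref{T1}.
\end{proof}

\section{A Two-Account Example}\label{sec:ex}

Take $n=d=2$, $\ell=1$ and $b(y)=-y$, with one stock in each account. For $0<\varepsilon<\pi/4$, set
\[
a(y):=\frac\pi4+\varepsilon\tanh y,\qquad E_1:=(\cos a,\ \sin a),\qquad E_2:=(\sin a,\ -\cos a).
\]
The two stocks are instantaneously uncorrelated, and together they form a complete market. Their correlations with the factor stay within $\varepsilon$ of $1/\sqrt2$, and
\[
m_1(y)=-m_2(y)=-\tfrac12\sin(2\varepsilon\tanh y).
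\]
The only zero is $y=0$, and it is simple. By Theorem \ref{T1}, each $\gamma_i$ is constant on each of the two open half-lines.

Choose $\theta_1$ by Theorem \ref{T3} with $L>C_0$. Then $\gamma_1$ equals some $\gamma^h$ on $(-\infty,0)$ and some $\gamma^l<\gamma^h$ on $(0,\infty)$. Put $\theta_2(y):=-\theta_1(-y)$. By uniqueness, $v_2(t,y)=v_1(t,-y)$. For every risk aversion matrix $\Sigma$, Theorem \ref{T5} gives
\[
\lim_{T\to\infty}-\frac1T\log P_T(y)=
\begin{cases}
\diag(\gamma^h,\gamma^l),& y<0,\\[2pt]
\frac12(\gamma^h+\gamma^l)\,I,& y=0,\\[2pt]
\diag(\gamma^l,\gamma^h),& y>0 .
\end{cases}
\]

If $Y(0)<0$, the best squared Sharpe ratio of the first account exceeds that of the second by the factor $e^{(\gamma^h-\gamma^l)T+o(T)}$. If $Y(0)>0$, the ranking is reversed. This happens although the law of $Y(t)$ converges exponentially fast to the same Gaussian law in both cases. If we take $\theta_2=0$ instead and $\upsilon_1\ne0$, then the growth rate of $\mathcal J_T$ itself jumps from $\gamma^h$ to $\gamma^l$ at the origin.

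At the wall, Theorem \ref{T2} and $m_1'(0)=-\varepsilon$ give
\[
\Theta_1(T,0)\sim\frac{\varepsilon\,(\gamma^h-\gamma^l)^2}{\sqrt2\,\pi^2}\,T^2 .
\]
For diagonal $\Sigma$, the position per unit distance from the target therefore converges at every $y\ne0$ and grows quadratically at $y=0$.

An investor who pools the two stocks in one account has $|\rho|\equiv1$, and so has a single growth rate by Theorem \ref{T3}. In this market, the loss of ergodicity is caused by keeping the accounts separate.

\section{Concluding Remarks}\label{sec:con}

Under Assumptions \ref{A1} and \ref{A2}, one ergodic constant per account does not always describe the long-run MV problem. With one factor, the correct description is a family of constants, one for each interval between walls, determined by the shooting equation \eqref{root}. Different constants occur for some market price of risk exactly when $|\rho|$ takes values on both sides of $1/\sqrt2$.

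The following questions are not settled here.
\begin{enumerate}
\item For one factor, does $v(T,y)/T$ converge at a wall where $m'(y)=0$?
\item For several factors, does the growth rate exist without a sign condition on $\rho^\top\rho-\frac12I$? The conservation law behind Lemma \ref{flux} is one-dimensional.
\item How does the feedback matrix behave when $\Sigma$ is not diagonal, and do the exponents exist for the general state equation of \cite{SXZ}, in which the components are coupled?
\end{enumerate}

\end{document}
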